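# Learning Halfspaces with Data-Oblivious Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which norms a nearly optimal halfspace can be found by drawing weights at random, without looking at the data. We prove that a dimension-free success probability is possible if and only if the norm on the inputs embeds with bounded distortion into $L_s$ for some $1<s\le 2$. For such norms, the logarithm of the number of draws is at most of the order of the Rademacher sample complexity. Without the embedding, random halfspaces cannot guarantee 49% error with dimension-free probability, even on data with margin $0.99$. For $\ell_q$-bounded inputs with $1<q\le2$, independent $q$-stable weights reach excess risk $\epsilon$ after $\exp(\Theta_q(\epsilon^{-q/(q-1)}))$ draws, which is optimal. For $q>2$, the optimal number of draws is $d^{\Theta((1-2/q)/\epsilon^2)}$ in high dimension $d$. One hidden layer removes this barrier: for $2<q<\infty$, a random ReLU network needs only $\exp(O_q(1/\epsilon^2))$ draws.

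## 1 Introduction

The weights of a learning machine are usually initialized from a distribution that is fixed before any data arrive. When the loss is non-convex, one repeats the draw and keeps the best outcome. Zhang, Lee, Wainwright and Jordan (2015) analyzed this procedure for the loss

$$\ell(f):=\sum_{i=1}^n\alpha_i\,h(-y_if(x_i)),\tag{1}$$

where $y_i\in\{-1,1\}$, $\alpha$ is a probability vector, and $h$ is an arbitrary Lipschitz function.

They gave two initializers for a halfspace $f(x)=\langle w,x\rangle$. The first draws $w$ from an inflated Euclidean sphere and ignores the data. They list among its drawbacks that it is tied to the $\ell_2$-norm. The second handles $\ell_q$-bounded inputs for $2\le q<\infty$ in $\exp(O(q\epsilon^{-2}\log(1/\epsilon)))$ rounds, but it reads the inputs in order to solve a least-squares problem.

Was it necessary to read the inputs? More generally, which property of a norm makes it possible to guess a good halfspace blindly? This paper answers both questions. The relevant property is weaker than being Euclidean, and stronger than having dimension-free sample complexity.

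### 1.1 Our contributions

Our main result, Theorem 3, characterizes the families of norms that admit a data-oblivious initializer with dimension-free success probability. They are the families that embed uniformly into some $L_s$ with $1<s\le2$. The theorem is also a dichotomy. If random halfspaces can gain a fixed advantage over coin flipping at one fixed margin, then they can minimize every Lipschitz loss to every accuracy.

The positive direction is quantitative. If the norm embeds into $L_1$, one draw matches the $k$-sample Rademacher complexity with probability $2^{-k-2}$ (Theorem 2). This identifies, for each $p>2$, the norms for which $\exp(O(\epsilon^{-p}))$ rounds suffice (Corollary 1). The endpoint $p=2$ behaves differently: some norms that are arbitrarily far from Euclidean attain the Euclidean rate (Proposition 1).

For $\ell_q$-bounded inputs in high dimension, we obtain the following tight bounds.

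| Inputs | Random predictor | Logarithm of the number of rounds | Result |
|---|---|---|---|
| $1<q\le2$ | halfspace | $\Theta_q(\epsilon^{-q/(q-1)})$ | Theorem 1 |
| $2<q\le\infty$ | halfspace | $\Theta((1-2/q)\,\epsilon^{-2}\log d)$ | Theorem 4 |
| $2<q<\infty$ | two-layer ReLU network | $\Theta_q(\epsilon^{-2})$ | Theorem 5 |

Thus, for $q>2$, no oblivious random halfspace can match the least-squares initializer of Zhang et al. An oblivious random network can, and it also saves their factor $\log(1/\epsilon)$ in the exponent.

### 1.2 Related Work

#### 1.2.1 Learning by random guessing

In the Euclidean case, a success probability of $\exp(-O(\epsilon^{-2}))$ follows from the Gaussian shift used in PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). We do not claim that case as new. Diakonikolas et al. (2020) give proper learners for the margin error under $\ell_q$-norms, which build their candidates from training points. Buzaglo et al. (2024) and Madhow and Wang (2026) study the generalization of randomly guessed networks.

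An oblivious initializer is a real-valued version of the probabilistic representations of Beimel et al. (2019). Feldman and Xiao (2015) relate these to one-way communication. Andoni et al. (2023) study the communication needed to estimate inner products under symmetric norms, with upper bounds that contain a factor $\log d$.

#### 1.2.2 Geometry of normed spaces

The closest earlier results characterize norms by other algorithmic properties. Johnson and Naor (2010) show that the linear Johnson–Lindenstrauss lemma forces a norm to be nearly, though not uniformly, Euclidean. Andoni et al. (2018) relate distance sketching to embeddings into $L_s$ with $s<1$. Mendelson and Schechtman (2004) relate the shattering dimension of halfspaces to Rademacher type. To our knowledge, the corresponding question for random initialization has not been considered.

Our proofs borrow several classical ideas. Changes of density, and the equivalence of the two geometric conditions in Theorem 3, are due to Rosenthal (1973). The use of stable variables followed by a separation argument comes from factorization theory (Lindenstrauss and Pełczyński, 1968; Maurey, 1974). Stable weights also appear in the sketches of Indyk (2006). Our network combines the random scalings of precision sampling (Andoni et al., 2011) with multilevel telescoping (Giles, 2008).

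## 2 Preliminaries

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. An *instance* is a loss of the form (1) in which $\|x_i\|\le1$ and $h$ is $1$-Lipschitz. For an $L$-Lipschitz function, replace $\epsilon$ by $\epsilon/L$ throughout. Write $\ell(w)$ for the loss of $x\mapsto\langle w,x\rangle$, and let $\ell^*:=\min_{\|w\|_*\le1}\ell(w)$. The *guessing exponent* of $X$ is

$$\Lambda_X(\epsilon):=\inf_\mu\ \sup_{\text{instances}}\ \log\frac1{\mu\{w:\ell(w)\le\ell^*+\epsilon\}},$$

where $\mu$ ranges over all probability measures on $\mathbb R^d$. Up to a constant factor, $e^{\Lambda_X(\epsilon)}$ is the number of rounds needed for constant confidence.

Two conventions follow the first algorithm of Zhang et al. The draw may leave the unit ball, and the guarantee concerns the initial point. Any later optimization that does not increase the loss preserves our upper bounds. Our lower bounds concern initialization and are not bounds on running time.

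A dataset is *$\gamma$-separable* if some $\|w\|_*\le1$ satisfies $y_i\langle w,x_i\rangle\ge\gamma$ for all $i$. The *error* of $f$ is $\sum_i\alpha_i\mathbb 1[y_if(x_i)\le0]$. For $X=\ell_q^d$, the letter $p$ denotes the dual exponent. Unless stated otherwise, $\xi_1,\xi_2,\dots$ are independent uniform signs, and $c,C$ are positive universal constants.

**Change of measure.** All our upper bounds control the deviation

$$\Delta(f,w^*):=\sum_i\alpha_i|f(x_i)-\langle w^*,x_i\rangle|,$$

which is at least $\ell(f)-\ell(w^*)$.

**Lemma 1.** *Let $f$ be a random predictor on a space with probability measures $Q\ll P$. Suppose that $\mathbb E_Q|f(x)-\langle w^*,x\rangle|\le a$ for all $\|x\|\le1$, and that $Q(dQ/dP\le e^K)\ge3/4$. Then on every instance, $P(\Delta(f,w^*)\le2a)\ge e^{-K}/4$.*

Indeed, Markov's inequality gives $Q(\Delta\le2a)\ge1/2$. The event $\{\Delta\le2a,\ dQ/dP\le e^K\}$ therefore has $Q$-probability at least $1/4$, and $P$-probability at least $e^{-K}/4$.

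**Shattering.** Points $x_1,\dots,x_n$ of the unit ball are *$\gamma$-shattered* if every labeling of them is $\gamma$-separable. By the Hahn–Banach theorem, this is equivalent to $\|\sum_ia_ix_i\|\ge\gamma\sum_i|a_i|$ for all $a\in\mathbb R^n$. Let $v_X(\gamma)$ be the largest such $n$.

We use the ramp $h_\gamma(t):=\min\{\gamma,\max\{0,t+\gamma\}\}$. On $\gamma$-separable data it has $\ell^*=0$, and excess risk at most $\gamma\eta$ implies error at most $\eta$.

**Lemma 2.** *For any random predictor, linear or not, and any $\beta>0$, there is a $\gamma$-separable dataset on which error at most $1/2-\beta$ has probability at most $e^{-2\beta^2v_X(\gamma)}$. In particular, $\Lambda_X(\gamma/4)\ge v_X(\gamma)/8$.*

To see this, give a largest shattered set uniform weights and random labels, and apply Hoeffding's inequality to each fixed predictor.

**Rademacher complexity and type.** The worst-case Rademacher complexity of the halfspaces with $\|w\|_*\le1$ is

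$$R_k(X):=\sup_{\|x_1\|,\dots,\|x_k\|\le1}\mathbb E\Big\|\frac1k\sum_{i=1}^k\xi_ix_i\Big\|.$$

We need two published results.

**Lemma 3** (Pisier, 1973). *For every integer $n$ and $\gamma\in(0,1)$, there are $r\in(1,2]$ and $K<\infty$ with the following property. If $v_X(\gamma)<n$, then $\mathbb E\|\sum_i\xi_ix_i\|^r\le K\sum_i\|x_i\|^r$ for all finite sequences in $X$.*

**Lemma 4** (Rudelson and Vershynin, 2006). *For every $X$ and $k$,*

$$R_k(X)\le\frac C{\sqrt k}\int_0^1\sqrt{\min\{k,v_X(\gamma)\}}\,d\gamma.$$

Lemma 4 is their entropy integral bound applied to the class restricted to $k$ points. Their notion of shattering allows arbitrary levels. For a symmetric convex class, the levels can be taken to be zero.

**Embeddings and stable laws.** Let $c_s(X)$ be the infimum of the numbers $D$ for which some linear map $U$ into an $L_s$ space satisfies $\|x\|\le\|Ux\|_s\le D\|x\|$.

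If $Z_1,Z_2,\dots$ are i.i.d. symmetric $s$-stable variables, then $\sum_ia_iZ_i$ has the law of $\|a\|_sZ_1$. Moreover, $\mathbb P(|Z_1|>t)\le C_st^{-s}$, and $Z_1$ has a positive density. Stable laws also give an isometric embedding of $L_t$ into $L_s$ for $1\le s\le t\le2$ (Bretagnolle et al., 1966).

## 3 Initializing with Halfspaces

We begin with two initializers, and then show that no further norms can be handled in a dimension-free way. Both initializers are instances of the following scheme.

> **Algorithm 1: Guessing signs**
>
> **Input:** the law of a random vector $V\in\mathbb R^d$; integers $k,T$.
>
> For $t=1,\dots,T$: draw independent copies $V_1,\dots,V_k$ of $V$ and signs $\xi_1,\dots,\xi_k$, and set $w_t:=\frac1k\sum_i\xi_iV_i$.
>
> **Output:** the vector $w_t$ with the smallest loss.

**Lemma 5.** *Suppose that $V$ is integrable and $\mathbb E|\langle V,x\rangle|\ge\|x\|$ for all $x$. Let $w$ be one draw of Algorithm 1, and put $a:=\sup_{\|x\|\le1}\mathbb E|\langle w,x\rangle|$. For every instance and every $\|w^*\|_*\le1$, we have $\Delta(w,w^*)\le4a$ with probability at least $2^{-k-2}$.*

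See Appendix A for the proof. The lemma asks for a vector $V$ that responds to every input, while its signed averages are small on every input. A lucky choice of signs then steers the average to $w^*$.

### 3.1 Initialization by stable sampling

**Theorem 1.** *Let $X=\ell_q^d$ with $1<q\le2$. Let $Z$ have i.i.d. symmetric $q$-stable coordinates with $\mathbb E|Z_1|=1$. On every instance, $w:=k^{-1/p}Z$ satisfies $\ell(w)\le\ell^*+4k^{-1/p}$ with probability at least $2^{-k-2}$. If $d\ge(4\epsilon)^{-p}$, then*

$$\tfrac18\lfloor(4\epsilon)^{-p}\rfloor\le\Lambda_X(\epsilon)\le(4/\epsilon)^p+3.$$

See Appendix A for the proof. The spherical initializer therefore does extend beyond the Euclidean norm, once the weights are given heavy tails.

### 3.2 Initialization by a change of density

For a general norm, an embedding into $L_1$ supplies a vector $V$ that satisfies the hypothesis of Lemma 5. Its tails may be too heavy for averaging to help. The next theorem shows that they can be repaired by importance sampling, with weights that do not depend on the data.

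**Theorem 2.** *Let $D>c_1(X)$ and $k\ge1$. There is a law for $V$, depending only on $X$, $D$ and $k$, such that for every instance and every $\|w^*\|_*\le1$, one draw of Algorithm 1 satisfies*

$$\Delta(w,w^*)\le18\,D\,R_k(X)\qquad\text{with probability at least }2^{-k-2}.$$

The proof, given in Appendix B, exchanges the roles of weights and inputs. Rademacher complexity measures cancellation among $k$ inputs, whereas Lemma 5 needs cancellation among $k$ weight vectors. Both are controlled by one convex functional, to which we apply the minimax theorem. We make no claim about the cost of computing this law for a general norm.

### 3.3 Characterization of the admissible norms

We can now state the main result.

**Theorem 3.** *For a family $\mathcal F$ of finite-dimensional normed spaces, the following are equivalent.*

*(a) There are $\gamma\in(0,1)$, $\beta\in(0,1/2)$ and $\rho>0$ with the following property. Each $X\in\mathcal F$ has a random halfspace that, on every $\gamma$-separable dataset, has error at most $1/2-\beta$ with probability at least $\rho$.*

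*(b) $\sup_{X\in\mathcal F}\Lambda_X(\epsilon)<\infty$ for every $\epsilon>0$.*

*(c) $\sup_{X\in\mathcal F}c_1(X)<\infty$, and $\sup_{X\in\mathcal F}R_k(X)\to0$ as $k\to\infty$.*

*(d) $\sup_{X\in\mathcal F}c_s(X)<\infty$ for some $s\in(1,2]$.*

See Appendix C for the proof. The main implication is from (a) to (d). We place a cloud of stable noise around a unit vector $x_0$. A halfspace that beats coin flipping on this cloud must respond to $x_0$ at least as strongly as to the noise, up to a constant. Dividing each halfspace by its response to the noise turns the initializer into a map into $L_s$.

Condition (c) separates the statistical requirement from the price of ignoring the data. Consider the Schatten $q$-norms for a fixed $q\in(1,2)$. Like $\ell_q$, they satisfy $R_k=O(k^{-1/p})$. However, they do not embed uniformly into $L_1$ (Pisier, 1978), so Theorem 1 has no analogue for them.

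The rates can be characterized as well. In the next statement, all bounds are uniform over $X\in\mathcal F$.

**Corollary 1.** *Let $p>2$. Then $\Lambda_X(\epsilon)=O(\epsilon^{-p})$ on $(0,1]$ if and only if $c_1(X)=O(1)$ and $R_k(X)=O(k^{-1/p})$.*

One might expect the same equivalence at $p=2$, and hence that the Euclidean rate singles out Euclidean norms. Both expectations are false.

**Proposition 1.** *There are spaces $X_1,X_2,\dots$ such that $\Lambda_{X_H}(\epsilon)\le C\epsilon^{-2}$ for all $H$ and all $\epsilon\in(0,1]$, while*

$$c_2(X_H)\ge\sup_k\sqrt k\,R_k(X_H)\ge2^{H/2-1}.$$

See Appendix D for both proofs. The example is modeled on weak Hilbert spaces (Pisier, 1988), and plays the role that the convexified Tsirelson space plays for Johnson and Naor (2010).

### 3.4 Hardness result for $q>2$

For $q>2$, we determine how the number of rounds must grow with the dimension.

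**Theorem 4.** *Let $2<q\le\infty$ and $\theta:=1-2/q$. For $\epsilon\le1/100$ and $d\ge\epsilon^{-2}$,*

$$\frac c{\epsilon^2}\big(1+\theta\log(d\epsilon^2)\big)\le\Lambda_{\ell_q^d}(\epsilon)\le\frac C{\epsilon^2}\big(\theta\log d+\log(2/\theta)\big).$$

*The lower bound holds already for separable data and a ramp loss.*

The two sides agree up to a universal constant once $d\ge\epsilon^{-4}$ and $d^\theta\ge1/\theta$. For the lower bound, dense noise in the inputs forces $w$ to have few large coordinates, and these must then hit an unknown sparse set. Appendix E gives the details. The upper bound is a linear special case of the construction in the next section, and is proved in Appendix F.

## 4 Initializing with Neural Networks

The obstruction in Theorem 4 is that a linear predictor adds up noise from many small coordinates. A hidden unit with a threshold can discard this noise. We now show that such units remove the dimension from the bound.

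Keep $\theta=1-2/q$, and put $b:=\int_{1/2}^1u^{-1/q}\,du\ge1/2$. Equip $\Omega:=[d]\times(0,1]\times\{-1,1\}$ with the product of counting, Lebesgue and counting measure. Given a function $\chi$ and numbers $\kappa>0$ and $\lambda\in(0,1]$, let $\Pi$ be a Poisson process of intensity $\lambda\kappa$ on $\Omega$. We call the random function

$$f_{\chi,\kappa,\lambda}(x):=\frac1{b\kappa}\sum_{(j,u,\xi)\in\Pi}\xi\,\chi(u^{-1/q}x_j)\tag{2}$$

a *block*. Let $\sigma_\tau(t):=(t-\tau)_+-(-t-\tau)_+$ be the soft threshold at level $\tau$.

> **Algorithm 2: One draw of an oblivious two-layer network**
>
> **Input:** $d$, $q\in(2,\infty)$ and $k$.
>
> 1. Set $\chi_0:=\sigma_1$ and $\lambda_0:=\theta$. For $i\ge1$, set $\chi_i:=\sigma_{2^{-i}}-\sigma_{2^{1-i}}$ and $\lambda_i:=2^{-iq}$.
> 2. Draw independent blocks $f_i:=f_{\chi_i,\,2^{-i}k,\,\lambda_i}$ for $i\ge0$.
>
> **Output:** $f:=\sum_{i\ge0}f_i$.

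The expected total number of Poisson points is at most $4dk$, and each contributes at most four ReLU units with biases. Thus $f$ is almost surely a finite network, in which every hidden unit reads one coordinate.

**Theorem 5.** *Let $X=\ell_q^d$ with $2<q<\infty$. On every instance, the output of Algorithm 2 satisfies $\ell(f)\le\ell^*+10/\sqrt k$ with probability at least*

$$\tfrac14\exp\big(-4k(2q+\log(2/\theta))\big).$$

*Conversely, if $\epsilon\le1/100$ and $d\ge\epsilon^{-2}$, then for every oblivious random predictor there is an instance on which excess risk at most $\epsilon$ has probability at most $e^{-c/\epsilon^2}$.*

See Appendix F for the proof. For $q\ge3$, the number of rounds is $\exp(O(q/\epsilon^2))$, independent of $n$ and $d$. Unlike the least-squares method of Zhang et al., this learner is improper. Theorem 4 shows that an oblivious learner with this guarantee has to be.

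## 5 Conclusion

A halfspace can be guessed with dimension-free probability exactly when the input norm embeds into $L_s$ for some $1<s\le2$. Within this class, every polynomial guessing exponent above the Euclidean one is determined by the Rademacher complexity. For $\ell_q$ with $2<q<\infty$, dimension-free guessing requires either reading the inputs or using a nonlinear predictor, and one hidden layer suffices.

Two questions remain open. We have not characterized the norms whose exponent is $O(\epsilon^{-2})$, nor the norms that admit a dimension-free nonlinear initializer.

## References

- A. Andoni, J. Błasiok and A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023.
- A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.
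- A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 1966.
- G. Buzaglo et al. How uniform random weights induce non-uniform bias. *ICML*, 2024.
- I. Diakonikolas, D. Kane and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- W. B. Johnson and A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom.*, 2010.
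- W. B. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.*, 1989.
- J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.
- J. Lindenstrauss and A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 1968.
- S. Madhow and Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 2004.
- G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*, 1973.
- G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Math.*, 1978.
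- G. Pisier. Weak Hilbert spaces. *Proc. London Math. Soc.*, 1988.
- H. P. Rosenthal. On subspaces of $L^p$. *Ann. of Math.*, 1973.
- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.
- Y. Zhang, J. D. Lee, M. J. Wainwright and M. I. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.

## A Proofs of Lemma 5 and Theorem 1

### A.1 Proof of Lemma 5

Since $|\langle w^*,x\rangle|\le\mathbb E|\langle V,x\rangle|$, the map $\langle V,x\rangle\mapsto\langle w^*,x\rangle$ is a well-defined functional of norm at most one on a subspace of $L_1$. By the Hahn–Banach theorem, there is a function $\phi$ with $|\phi|\le1$ and $\mathbb E[\phi(V)V]=w^*$.

Let $P$ be the law of $(V_i,\xi_i)_{i\le k}$, and define $Q$ by

$$\frac{dQ}{dP}=\prod_{i=1}^k\big(1+\xi_i\phi(V_i)\big)\le2^k.$$

Under $Q$, the pairs are i.i.d., each $V_i$ keeps its law, and $\mathbb E_Q[\xi_iV_i]=w^*$. Symmetrizing with fresh uniform signs $\xi_i'$ gives, for $\|x\|\le1$,

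$$\mathbb E_Q|\langle w-w^*,x\rangle|\le\frac2k\,\mathbb E_Q\Big|\sum_i\xi_i'\xi_i\langle V_i,x\rangle\Big|=2\,\mathbb E_P|\langle w,x\rangle|\le2a.$$

Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 1

Take $V=Z$. By stability, $\mathbb E|\langle Z,x\rangle|=\|x\|_q$, and $\frac1k\sum_i\xi_iV_i$ has the law of $k^{-1/p}Z$. Hence Lemma 5 applies with $a=k^{-1/p}$. The choice $k=\lceil(4/\epsilon)^p\rceil$ gives the upper bound on $\Lambda_X$.

For the lower bound, any $n$ coordinate vectors are $n^{-1/p}$-shattered, by Hölder's inequality. Apply Lemma 2 with $\gamma=4\epsilon$ and $n=\lfloor(4\epsilon)^{-p}\rfloor$. ∎

## B Proof of Theorem 2

Put $\psi(t):=\sqrt{1+t^2}-1$. We start with a Rosenthal-type inequality (compare Johnson and Schechtman, 1989), which has a short direct proof.

**Lemma 6.** *Let $Y_1,\dots,Y_k$ be i.i.d. and integrable, and let $m:=\mathbb E(\sum_iY_i^2)^{1/2}$. Then*

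$$m\le1+k\,\mathbb E\psi(Y_1)\qquad\text{and}\qquad k\,\mathbb E\psi(Y_1)\le m(1+m).$$

*Proof.* Let $S_i:=(1+Y_1^2+\dots+Y_i^2)^{1/2}$. The function $u\mapsto\sqrt{1+u}-1$ is subadditive on $[0,\infty)$, so $S_k\le1+\sum_i\psi(Y_i)$. This gives the first inequality.

Next, $S_i\le S_{i-1}\sqrt{1+Y_i^2}$, and therefore

$$S_i-S_{i-1}=\frac{Y_i^2}{S_i+S_{i-1}}\ge\frac{\psi(Y_i)}{S_{i-1}}.$$

Take expectations and sum over $i$. Independence, Jensen's inequality and the bound $\mathbb ES_i\le1+m$ yield $m\ge\mathbb ES_k-1\ge k\,\mathbb E\psi(Y_1)/(1+m)$. ∎

Since $D>c_1(X)$, approximation by simple functions gives vectors $v_1,\dots,v_N$ such that

$$\|x\|\le\sum_j|\langle v_j,x\rangle|\le D\|x\|\qquad\text{for all }x.$$

Set $M:=\sqrt2\,DkR_k(X)$. For $a\in[0,\infty)^N$, define

$$\Psi(a,x):=k\sum_j\Big(\sqrt{a_j^2+\langle v_j,x\rangle^2}-a_j\Big).$$

This function is continuous and convex in $a$, and non-increasing in each $a_j$.

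**Step 1: a fixed input distribution.** Let $x_1,\dots,x_k$ be i.i.d. from a finitely supported law $\nu$ on the unit ball. Put $m_j:=\mathbb E(\sum_i\langle v_j,x_i\rangle^2)^{1/2}$. Khintchine's inequality, with constant $\sqrt2$, gives

$$\sum_jm_j\le\sqrt2\,\mathbb E\sum_j\Big|\Big\langle v_j,\sum_i\xi_ix_i\Big\rangle\Big|\le M.$$

Choose $a_j\ge m_j$ with $\sum_ja_j=M$. If $a_j>0$, Lemma 6 gives $k\,\mathbb E_\nu\psi(\langle v_j,x\rangle/a_j)\le2$. If $a_j=0$, the $j$-th term of $\Psi$ vanishes $\nu$-almost surely. Hence $\mathbb E_\nu\Psi(a,x)\le2M$.

**Step 2: all inputs at once.** The simplex $\{a\ge0:\sum_ja_j=M\}$ is compact, and $\mathbb E_\nu\Psi(a,x)$ is affine in $\nu$. By the minimax theorem, one point $a$ of the simplex satisfies $\Psi(a,x)\le2M$ for all $\|x\|\le1$. Increase all its coordinates equally until their sum is $M':=\frac32DkR_k(X)$. The inequality persists, and now every $a_j$ is positive.

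**Step 3: the initializer.** Draw $J$ with $\mathbb P(J=j)=a_j/M'$, and set $V:=M'v_J/a_J$. Then

$$\mathbb E|\langle V,x\rangle|=\sum_j|\langle v_j,x\rangle|\ge\|x\|.$$

For $\|x\|\le1$, the variables $Y_i:=\langle V_i,x\rangle/M'$ satisfy $k\,\mathbb E\psi(Y_1)=\Psi(a,x)/M'\le2$. By Lemma 6,

$$\mathbb E|\langle w,x\rangle|\le\frac{M'}k\,\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}\le\frac{3M'}k=\frac92DR_k(X).$$

Lemma 5 now gives the theorem. ∎

## C Proof of Theorem 3

**(d) implies (c).** Since $L_s$ embeds isometrically into $L_1$, we have $c_1(X)\le c_s(X)$. Integrating the scalar inequality $\mathbb E|\sum_i\xi_it_i|^s\le\sum_i|t_i|^s$ gives $R_k(X)\le c_s(X)k^{1/s-1}$.

**(c) implies (b).** This follows from Theorem 2.

**(b) implies (a).** Fix any $\gamma$ and $\beta$, and use the ramp $h_\gamma$ with $\epsilon=\gamma(1/2-\beta)$.

**(a) implies (d).** Fix $X\in\mathcal F$, and let $\mu$ be the law of its random halfspace. All constants chosen below depend only on $(\gamma,\beta,\rho)$.

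*Step 1: stable sums are bounded in probability.* Lemma 2 gives $v_X(\gamma)\le\log(1/\rho)/(2\beta^2)$. Let $r$ and $K$ be supplied by Lemma 3, and fix $s\in(1,r)$.

Take any finite family $x_1,\dots,x_N$ that spans $X$ and satisfies $\sum_i\|x_i\|^s=1$. Let $S:=\sum_iZ_ix_i$, where the $Z_i$ are i.i.d. symmetric $s$-stable. Put $W_i:=|Z_i|\,\|x_i\|$. We truncate the summands at norm $t$ and apply Lemma 3 conditionally on their sizes:

$$\mathbb P(\|S\|>t)\le\sum_i\mathbb P(W_i>t)+\frac K{t^r}\sum_i\mathbb E\big[W_i^r\mathbb 1\{W_i\le t\}\big]\le C_s\Big(1+\frac{Kr}{r-s}\Big)t^{-s}.$$

Fix $t$ so that the right-hand side is at most $\beta/4$.

*Step 2: a test distribution.* Let $\|x_0\|=1$, and give the label $+1$ to the random point

$$x:=\frac{1+\gamma}2\,x_0+\frac{1-\gamma}{2t}\,S\,\mathbb 1\{\|S\|\le t\}.$$

This point lies in the unit ball, and a norming functional of $x_0$ has margin at least $\gamma$ on it. Halfspaces in $\mathbb R^d$ have finite VC dimension. Hence some finite sample from this distribution reproduces the error of every halfspace to within $\beta/4$.

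Define the norm $\mathsf N(w):=(\sum_{i=1}^N|\langle w,x_i\rangle|^s)^{1/s}$. Then $\langle w,S\rangle$ has the law of $\mathsf N(w)Z_1$. If $w$ has error at most $1/2-\beta$ on the sample, it follows that

$$\mathbb P\Big(\frac{1+\gamma}2\langle w,x_0\rangle+\frac{1-\gamma}{2t}\mathsf N(w)Z_1\le0\Big)\le\frac12-\frac\beta2.$$

Let $z>0$ satisfy $\mathbb P(Z_1\le-z)=1/2-\beta/2$. The last display forces $w\ne0$ and

$$\langle w,x_0\rangle\ge\tau\,\mathsf N(w),\qquad\text{where }\tau:=\frac{z(1-\gamma)}{t(1+\gamma)}.$$

By (a), this event has $\mu$-probability at least $\rho$, for each unit vector $x_0$. Consequently, the function

$$F(x):=\int_{w\ne0}\frac{|\langle w,x\rangle|^s}{\mathsf N(w)^s}\,d\mu(w)$$

satisfies

$$F(x)\ge\rho\tau^s\|x\|^s\ \text{ for all }x,\qquad\text{and}\qquad\sum_{i=1}^NF(x_i)\le1.\tag{3}$$

*Step 3: separation.* Let $\mathcal C$ be the set of functions $x\mapsto\|Ux\|_s^s$, with $U$ a linear map into an $L_s$ space, that satisfy the first inequality in (3). Taking direct sums shows that $\mathcal C$ is convex.

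Let $\mathcal S$ be a finite $1/2$-net of the unit sphere of $X$. Such a net spans $X$. Given a probability vector $\pi$ on $\mathcal S$, let $\pi'$ be its average with the uniform vector. Applying (3) to the family $\{(\pi'_y)^{1/s}y:y\in\mathcal S\}$ produces $F\in\mathcal C$ with $\sum_y\pi_yF(y)\le2$.

It follows that some $F\in\mathcal C$ is smaller than $3$ everywhere on $\mathcal S$. Otherwise, separating $\{F|_{\mathcal S}:F\in\mathcal C\}$ from $(-\infty,3)^{\mathcal S}$ would give a probability vector $\pi$ with $\sum_y\pi_yF(y)\ge3$ for all $F\in\mathcal C$.

The corresponding map $U$ satisfies $\|U\|\le3+\|U\|/2$, so $\|U\|\le6$. We conclude that $c_s(X)\le6/(\tau\rho^{1/s})$, uniformly over $\mathcal F$. ∎

## D Proofs of Corollary 1 and Proposition 1

### D.1 Proof of Corollary 1

Sufficiency follows from Theorem 2 with $k$ of order $\epsilon^{-p}$.

For necessity, Theorem 3 bounds $c_1(X)$, and Lemma 2 gives $v_X(\gamma)=O(\gamma^{-p})$. Split the integral of Lemma 4 at $\gamma=k^{-1/p}$. Since $p>2$, both parts are $O(k^{1/2-1/p})$. Hence $R_k(X)=O(k^{-1/p})$. ∎

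### D.2 Proof of Proposition 1

**The space.** For $v\ge1$, put

$$n_v:=2^{2^v},\qquad\delta_v:=2^{-v-1},\qquad1/q_v:=1/2+\delta_v.$$

Then $n_v^{\delta_v}=\sqrt2$, and $q_v$ increases from $4/3$ to $2$.

Grow a tree with all leaves at depth $H$. Create its internal nodes in depth-first preorder, and give the $v$-th internal node $n_v$ children. By induction on the height, every subtree is completed after finitely many steps.

The coordinates of $X_H$ are the leaves. The value of a vector $x$ at a leaf $i$ is $|x_i|$. Its value at an internal node $v$ is the $\ell_{q_v}$-norm of the values at the children of $v$. The norm $\|x\|$ is the value at the root.

Exponents increase away from the root. By induction, the space below node $v$ therefore embeds isometrically into $L_{q_v}$. Hence $c_1(X_H)=1$.

**Distance from Euclidean space.** Let $a_i$ be the product of $n_v^{-1/2}$ over the ancestors $v$ of leaf $i$. Then $\|a\|_2=1$ and $\|a\|=2^{H/2}$.

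With $d=\dim X_H$, list each coordinate vector $e_i$ exactly $\lceil da_i^2\rceil$ times. This gives $k\le2d$ unit vectors. By the inequalities of Jensen and Khintchine, their randomly signed sum has expected norm at least $\sqrt{d/2}\,\|a\|$. Thus $\sqrt kR_k(X_H)\ge2^{H/2-1}$. The inequality $\sqrt kR_k\le c_2$ holds in every space.

**The guessing exponent.** Fix $k$, and let $u\ge1$ be the least integer with $n_u\ge\sqrt k$. Let $E$ be the set of leaves whose parent has number less than $u$, and let $F$ be the set of remaining leaves. Then $|E|\le\sum_{v<u}n_v\le2\sqrt k$. We claim that the coordinate subspace $X_F$ satisfies

$$R_k(X_F)\le4/\sqrt k.\tag{4}$$

We may assume that $F$ is nonempty, so that node $u$ exists. Subtrees occupy intervals in preorder. Hence a node $v<u$ that has a descendant in $F$ is an ancestor of $u$. Define $\|\cdot\|'$ on $X_F$ by replacing $q_v$ with $2$ at the proper ancestors of $u$. Clearly $\|x\|'\le\|x\|$.

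At such an ancestor $v$, let $t$ be the value at the child leading to $u$, and let $y$ collect the values at the other children. The replacement does not change $y$, and

$$\|(t,y)\|_{q_v}\le2^{\delta_v}\big(t^2+\|y\|_{q_v}^2\big)^{1/2}\le2^{\delta_v}\big(t^2+2\|y\|_2^2\big)^{1/2}.$$

Induction along the path from $u$ to the root gives $\|x\|\le\sqrt2\cdot2^{\sum_v\delta_v}\|x\|'\le2\|x\|'$.

All exponents that occur in $\|\cdot\|'$ lie in $[q_u,2]$. Minkowski's inequality at each node therefore gives, for vectors $x_1,\dots,x_k$ in the unit ball of $X_F$,

$$\mathbb E\Big\|\sum_l\xi_lx_l\Big\|'\le\Big\|\Big(\sum_l|x_l|^2\Big)^{1/2}\Big\|'\le\Big\|\Big(\sum_l|x_l|^{q_u}\Big)^{1/q_u}\Big\|'\le k^{1/q_u},$$

where powers act coordinatewise. Since $k^{\delta_u}\le n_u^{2\delta_u}=2$, this proves (4).

We now guess the two parts of $w^*$ independently. Restriction to $E$ or $F$ increases neither the norm nor the dual norm. On $F$, use Theorem 2 with $D=2$. On $E$, draw uniformly from a $k^{-1/2}$-net of the dual ball with at most $(3\sqrt k)^{|E|}$ points. Then $\Delta(w,w^*)\le145/\sqrt k$ with probability at least

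$$2^{-k-2}(3\sqrt k)^{-2\sqrt k}\ge e^{-Ck}.$$

Taking $k=\lceil(145/\epsilon)^2\rceil$ completes the proof. ∎

## E Proof of the lower bound in Theorem 4

**A dimension-free bound.** Let $n$ be the largest power of two not exceeding $(4\epsilon)^{-2}$. Let $x_1,\dots,x_n$ be the rows of an $n\times n$ Hadamard matrix, scaled by $n^{-1/q}$. These are unit vectors, and

$$\Big\|\sum_ia_ix_i\Big\|_q\ge\|a\|_2\ge n^{-1/2}\|a\|_1.$$

Lemma 2 therefore gives

$$\Lambda_{\ell_q^d}(\epsilon)\ge c\,\epsilon^{-2}.\tag{5}$$

This argument applies to nonlinear predictors as well.

**The instances.** Put $k:=\lfloor(5\epsilon)^{-2}\rfloor\ge400$. For a set $S\subset[d]$ of size $k$ and $\xi\in\{-1,1\}^d$, define a point $x$ by

$$3x_j:=\begin{cases}k^{-1/q}\,(\xi_j+20/\sqrt k)&j\in S,\\ d^{-1/q}\,\xi_j&j\notin S.\end{cases}$$

Then $\|x\|_q\le1$. The dataset consists of the points with $|\sum_{j\in S}\xi_j|\le10\sqrt k$, with uniform weights and label $+1$. By Chebyshev's inequality, this discards at most a fraction $1/100$ of the sign vectors.

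The vector $k^{-1/p}\mathbf 1_S$ separates the dataset with margin $\gamma:=10/(3\sqrt k)$, and $\epsilon\le\gamma/16$. Under the ramp $h_\gamma$, excess risk at most $\epsilon$ therefore implies error at most $1/16$.

**What success implies.** Suppose that $w$ has error at most $1/16$. Over all sign vectors, its error is then at most $1/16+1/100<3/32$. The variable $3k^{1/q}\langle w,x\rangle$ equals $20k^{-1/2}\sum_{j\in S}w_j$ plus a Rademacher sum of variance

$$\varsigma^2:=\|w_S\|_2^2+(k/d)^{2/q}\|w_{S^c}\|_2^2.$$

By the Paley–Zygmund inequality and symmetry, this sum is at most $-\varsigma/2$ with probability at least $3/32$. It follows that $w\ne0$ and $\sum_{j\in S}w_j>\sqrt k\,\varsigma/40$.

Coordinates smaller than $\varsigma/(80\sqrt k)$ contribute at most $\sqrt k\,\varsigma/80$ to the last sum. Since $\|w_S\|_2\le\varsigma$, the Cauchy–Schwarz inequality shows that $S$ contains at least $m:=\lceil k/6400\rceil$ other coordinates. Because $\varsigma\ge(k/d)^{1/q}\|w\|_2$, these lie in

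$$G(w):=\Big\{j:\ |w_j|\ge\frac{(k/d)^{1/q}\|w\|_2}{80\sqrt k}\Big\}.$$

This set does not depend on $S$, and $|G(w)|/d\le6400\,(k/d)^\theta$.

**Averaging over $S$.** For fixed $w\ne0$ and uniformly random $S$,

$$\mathbb P\big(|S\cap G(w)|\ge m\big)\le\binom km\Big(\frac{|G(w)|}d\Big)^m\le\big(6400^2e\,(k/d)^\theta\big)^m.$$

Hence every initializer has at most this success probability for some $S$. We obtain

$$\Lambda_{\ell_q^d}(\epsilon)\ge c\,\epsilon^{-2}\big(\theta\log(d\epsilon^2)-C\big).$$

A convex combination of this bound with (5) proves the claim. ∎

## F Proofs of Theorem 5 and the upper bound in Theorem 4

Fix $\|w^*\|_p\le1$ and $\|x\|_q\le1$. Define

$$A:=\big\{(j,u,\xi)\in\Omega:\ |w_j^*|^p/2<u\le|w_j^*|^p,\ \ \xi=\operatorname{sign}(w_j^*)\big\}.$$

Its measure is $|A|\le1/2$. Write $t:=u^{-1/q}x_j$, viewed as a function on $\Omega$. Direct integration and Hölder's inequality give

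$$\int_A\xi t=b\,\langle w^*,x\rangle,\qquad\int_At^2\le\sum_j|w_j^*|^{p\theta}x_j^2\le1.\tag{6}$$

For a block (2), let $P$ be the law of $\Pi$. Let $Q$ be the law of the Poisson process with intensity $\kappa(\lambda+\mathbb 1_A)$, which does not depend on $x$. Campbell's formula and the symmetry in $\xi$ give

$$\mathbb E_Qf_{\chi,\kappa,\lambda}(x)=\frac1b\int_A\xi\chi(t),\qquad\operatorname{Var}_Qf_{\chi,\kappa,\lambda}(x)\le\frac4\kappa\Big(\lambda\int_\Omega\chi(t)^2+\int_A\chi(t)^2\Big).\tag{7}$$

Let $N$ be the number of points of $\Pi$ in $A$. Then $\mathbb E_QN=\kappa(1+\lambda)|A|\le\kappa$, and

$$\log\frac{dQ}{dP}=N\log(1+1/\lambda)-\kappa|A|\le N\log(2/\lambda).\tag{8}$$

### F.1 The upper bound in Theorem 4

Use a single block with $\chi(t)=t$, $\kappa=k$ and $\lambda=\theta d^{-\theta}$. This is a random linear function, and

$$\int_\Omega t^2=2\|x\|_2^2/\theta\le2/\lambda.$$

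By (6) and (7), its mean under $Q$ is $\langle w^*,x\rangle$ and its variance is at most $12/k$. By (8) and Markov's inequality, Lemma 1 applies with $a=\sqrt{12/k}$ and $K=4k\log(2/\lambda)$. Taking $k=\lceil48/\epsilon^2\rceil$ gives the bound. ∎

### F.2 Proof of Theorem 5

Tilt each block of Algorithm 2 as above, independently. Together the blocks form a Poisson process of finite total intensity under both measures, so the likelihood ratios multiply.

**Mean.** Each $\chi_i(t)$ is zero or has the sign of $t$, and $\sum_{i\ge0}\chi_i(t)=t$. By (6), (7) and dominated convergence, the means of the blocks sum to $\langle w^*,x\rangle$.

**Variance.** The function $\chi_0(t)$ vanishes unless $u<|x_j|^q$, and $|\chi_0(t)|\le|t|$. Hence

$$\int_\Omega\chi_0(t)^2\le2\sum_jx_j^2\int_0^{|x_j|^q}u^{-2/q}\,du=\frac2\theta\sum_j|x_j|^q\le\frac2{\lambda_0},\qquad\int_A\chi_0(t)^2\le1.$$

For $i\ge1$, we have $|\chi_i|\le2^{-i}$, and $\chi_i(t)$ vanishes unless $u<2^{iq}|x_j|^q$. Hence

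$$\int_\Omega\chi_i(t)^2\le\frac{2\cdot4^{-i}}{\lambda_i},\qquad\int_A\chi_i(t)^2\le4^{-i}.$$

By (7), block $i$ has variance at most $12\cdot2^{-i}/k$ for every $i\ge0$. Summing over the independent blocks gives $\mathbb E_Q|f(x)-\langle w^*,x\rangle|\le\sqrt{24/k}$.

**Likelihood ratio.** By (8), $\log(dQ/dP)$ is bounded above by a nonnegative variable whose $Q$-mean is at most

$$k\log(2/\theta)+k\sum_{i\ge1}2^{-i}(iq+1)\log2\le k\big(\log(2/\theta)+2q\big).$$

Markov's inequality and Lemma 1 now give excess risk at most $2\sqrt{24/k}\le10/\sqrt k$ with the stated probability. The converse statement of the theorem is the argument for (5). ∎
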